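# The Price of Composition in Distributional Unlearning: A Root Law for Local Filters on Product Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributional unlearning compose across the independent modes of a record, but deletion acts on whole records. We study how many deletions composition costs. A *local filter* is an arbitrary list of triggers, each of which reads at most $k$ of the $m$ modes and tosses its own coin to delete the record. Our main theorem is a root law for any two mutually contiguous product domains. If the surviving records must be asymptotically indistinguishable from the retained domain, then the best surviving fraction at width $k$ is the $k$-th root of the best fraction at width one, to first order in the exponent whenever that exponent diverges.

For identically distributed modes with a Gaussian limit and $k=o(\sqrt m)$, we compute the exponent on the whole removal-preservation region. The best fraction is $\exp(-(B+o(1))\sqrt m/k)$, where $B$ is the value of an explicit convex program.

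We also treat triggers that share randomness. In an infinitely divisible composition limit, filters of bounded width that keep a constant fraction can remove the negative jumps of the retained-to-unwanted log-likelihood ratio, and can do no better. In the Gaussian setting above, at constant surviving fraction, width $o(\sqrt m)$ preserves no better than random removal, while width $\omega(\sqrt m)$ with shared randomness matches every filter.

## 1 Introduction and motivation

Large training corpora are often cleaned with lists of rules. A document is discarded if it contains a listed phrase (Raffel et al., 2020), and a multimodal record is discarded if its text, image or audio is flagged. Distributional unlearning (Allouah et al., 2025) gives such cleaning a statistical goal: delete few records, so that the edited data are far from an unwanted domain and close to a retained one.

Pandey and Kulkarni (2026) express this goal through trade-off functions. They show that guarantees for separate modes combine into a guarantee for the product, and that many modes lead to infinitely divisible baselines. Their composition rule does not count deletions. When each mode is edited by deletion, a record survives only if every mode lets it through, so the surviving fractions multiply. One may hope to repair this with rules that examine overlapping pairs, triples or larger groups of modes. This raises the question: *how much data can survive a filter whose rules each see only $k$ modes, if the number and the complexity of the rules are unlimited?*

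### 1.1 Summary of our contributions

The modes are independent throughout, except in Proposition 10.

**Root law:** For mutually contiguous domains and triggers with independent coins, width $k$ divides the optimal deletion exponent by exactly $k$, as long as the resulting exponent diverges (Theorem 3). Here the survivors are required to approach the retained domain in total variation. The modes may have arbitrary, different distributions, and $k$ may grow at any rate.

**Exact cost on the Pareto region:** For identically distributed modes with a Gaussian limit, independent coins and $k=o(\sqrt m)$, we find the leading constant of the exponent at every feasible pair of Gaussian baselines (Theorem 4). The exponent has order $\sqrt m/k$ or more unless $\varepsilon^2\ge\alpha^2+\Delta^2$, even with shared randomness.

**Feasible baselines in an infinitely divisible limit:** For bounded width and a surviving fraction bounded below, we read the best preservation curve off the Lévy–Khintchine representation (Theorem 5).

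**A finite-$m$ inequality and the critical width:** A width-$k$ filter that keeps a fraction $\rho$ does no more than rewrite $k\log(1/\rho)$ modes per record on average (Theorem 1). In the Gaussian setting, with shared randomness and constant surviving fraction, the critical width is $\sqrt m$ (Theorem 7).

### 1.2 Comparison with previous work

**Distributional unlearning.** Pandey and Kulkarni (2026) prove the composition rule and the Gaussian frontier $\alpha=\Delta+\varepsilon$. They take the infinitely divisible class from Pandey, Maleki and Kulkarni (2025). Their algorithmic gaps concern two specific selection rules, whereas our lower bounds hold for all local filters. Mohanty et al. (2026) show that thresholding the full density ratio is optimal for their fixed-budget objective. Without a locality constraint, our preservation problem is approximate rejection sampling (Block and Polyanskiy, 2023).

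**Boolean formulas.** A deterministic local filter on bits is a $k$-CNF formula. The random-ordering step in Theorem 1 is the argument of Paturi, Pudlák and Zane (1999). Boppana (1997) and Traxler (2009) bound the average sensitivity of such formulas, and Feder and Motwani (2002) treat larger alphabets. We combine this argument with a comparison of Markov chains, in the spirit of Bresler and Nagaraj (2019).

The scale $\sqrt m$ is known from approximating majority by bounded-width formulas (O'Donnell and Wimmer, 2007), and Theorem 7 builds on that idea. Sums of nonnegative local terms are the conical juntas of Göös et al. (2016). To our knowledge, Theorems 3, 4 and 5 have no earlier counterpart.

## 2 Unlearning a multimodal distribution: local filters

**Problem statement.** A record is $x=(x_1,\dots,x_m)$, with each mode in a standard Borel space. The unwanted domain is $p=\otimes_i p_i$ and the retained domain is $q=\otimes_i q_i$. We assume that $p_i$ and $q_i$ are mutually absolutely continuous, and write
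$$h_i=dq_i/dp_i,\qquad \ell_i=\log h_i,\qquad \ell=\textstyle\sum_i\ell_i .$$
A *filter* keeps an unwanted record $x$ with probability $w(x)$. Its *yield* is $\rho=\mathbb E_p w>0$, and its *survivors* have law $r=wp/\rho$. The filter may depend on $p$ and $q$.

The trade-off function $T(P,Q)(t)$ is the least type II error of a level-$t$ test of $P$ against $Q$. Let $G_a=T(N(0,1),N(a,1))$. Following Pandey and Kulkarni (2026), $r$ satisfies $(f_d,f_c)$ unlearning if
$$T(r,p)\le f_d\quad\text{(removal)},\qquad T(r,q)\ge f_c\quad\text{(preservation)}.$$

**Remark (Pooling).** We test the survivors themselves, so dilution by clean data earns no credit. Pooling them with retained data gives a mixture $(1-\pi)q+\pi r$. For fixed $\pi$, Blackwell's theorem shows that the preservation curve of this mixture is monotone in $T(r,q)$.

### 2.1 Local and seeded filters

**Definition 1.** A filter is *$k$-local*, or has *width* $k$, if
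$$w(x)=\prod_{S\subseteq[m],\ |S|\le k}w_S(x_S)$$
for measurable functions $0\le w_S\le1$. A *seeded $k$-local filter* is a mixture of $k$-local filters.

**Intuition:** The trigger on $S$ fires with probability $1-w_S(x_S)$, and one firing deletes the record. Deterministic blocklists have $w_S\in\{0,1\}$. Editing each mode by deletion and composing the results is exactly the case $k=1$. A seeded filter draws a fresh random list for each record, so its triggers can be arbitrarily correlated.

### 2.2 Composition limits

In asymptotic statements $m\to\infty$, possibly along a subsequence, and all objects may depend on $m$. We use three regimes.

- **(C) Contiguous.** For all events $E_m$, $p(E_m)\to0$ if and only if $q(E_m)\to0$.
- **(I) Infinitely divisible.** For each $\delta>0$, $\max_i p_i(|\ell_i|>\delta)\to0$. Under $p$, $\ell$ converges in law to a real random variable $\ell_\infty$ with $\mathbb Ee^{\ell_\infty}=1$.
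- **(G) Gaussian.** Here $p=P^{\otimes m}$ for a fixed $P$. Let $L^2_0$ be the space of centered functions in $L^2(P)$, and put $Z_v=m^{-1/2}\sum_i v(x_i)$. For some $g\in L^2_0$ with $\|g\|=\Delta>0$, we have $\ell-(Z_g-\Delta^2/2)\to0$ in $p$-probability.

Both (I) and (G) imply (C). Regime (G) holds for parameters at distance $1/\sqrt m$ in a family that is differentiable in quadratic mean and has positive Fisher information (van der Vaart, 1998, Theorem 7.2). This includes the Gaussian, Laplace, Poisson and Bernoulli families.

**Definition 2.** A sequence of filters achieves *asymptotic $(\alpha,\varepsilon)$ unlearning* if $\limsup T(r,p)\le G_\alpha$ and $\liminf T(r,q)\ge G_\varepsilon$ pointwise on $(0,1)$.

### 2.3 What a local filter can change

**Theorem 1 (Rewriting inequality).** For every product $p$ and every seeded $k$-local filter, there is a coupling of $X\sim r$ and $X^\circ\sim p$ such that
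$$\mathbb E\,\#\{i:X_i\ne X_i^\circ\}\le k\log(1/\rho). \tag{1}$$
For all measurable sets $R_i$, the same coupling satisfies
$$\mathbb E\,\#\{i:X_i\ne X_i^\circ,\ X_i\in R_i\}\le \frac k\rho\max_i p_i(R_i). \tag{2}$$

For unrestricted filters, the corresponding bound is $\sqrt{m\log(1/\rho)/2}$ (Marton, 1986). Locality removes the dependence on $m$.

**Corollary 2.** For product domains, every seeded $k$-local filter with $T(r,q)\ge G_\varepsilon$ satisfies
$$\rho\le\exp\Big(-\frac1k\Big[\sum_i TV(p_i,q_i)-\frac{\varepsilon\sqrt m}2\Big]\Big).$$

For example, take $10^4$ bits, each with mean $0.50$ under $p$ and $0.51$ under $q$, so that $T(p,q)\approx G_2$. Improving this to $G_1$ forces $\rho\le e^{-50/k}$.

## 3 Results: deletion costs and feasible regions

### 3.1 The root law

Under (C), unrestricted filters are cheap. For any $C_m\to\infty$, however slowly, the filter $\min(1,e^{\ell-C_m})$ has yield $(1+o(1))e^{-C_m}$ and $TV(r,q)\to0$. Local filters obey the following law.

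**Theorem 3 (Root law).** Assume (C). Let $k=k_m\ge1$ be arbitrary and let $C_m\to\infty$. The following are equivalent.

(a) There are $k$-local filters with $TV(r,q)\to0$ and $\log(1/\rho)\le(1+o(1))\,C_m$.

(b) There are $1$-local filters with $TV(r,q)\to0$ and $\log(1/\rho)\le(1+o(1))\,kC_m$.

**Interpretation of the result:** An optimization over all systems of overlapping triggers reduces to an optimization over product filters. Both directions of the proof give explicit filters.

**Remark (Poisson baselines).** Let a word occur in each position with probability $\mu_1/m$ under $p$ and $\nu_1/m$ under $q$. If $\mu_1>\nu_1$, a $1$-local filter gives $r=q$ with yield tending to $e^{\nu_1-\mu_1}$.

If $\mu_1<\nu_1$, a successful $1$-local filter must multiply the probability of the word by $\nu_1/\mu_1-o(1)$ in all but $o(m)$ positions, because the squared Hellinger distances must sum to $o(1)$. The optimal exponent at width one is therefore $(1+o(1))\,m\log(\nu_1/\mu_1)$, attained by $w\propto e^\ell$. By Theorem 3, it is $(1+o(1))(m/k)\log(\nu_1/\mu_1)$ at every width $k=o(m)$.

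### 3.2 The cost of each point of the Gaussian region

Assume (G), and let $\alpha,\varepsilon\ge0$. Define
$$U=\big\{u\in L_0^2:\ \|u-g\|\le\varepsilon,\ \ 2\langle u,g\rangle\ge\alpha^2+\Delta^2-\varepsilon^2\big\},\qquad B(\alpha,\varepsilon)=\inf_{u\in U}\operatorname{ess\,sup}u .$$
The set $U$ is nonempty exactly when $\alpha\le\Delta+\varepsilon$, which is the region of Pandey and Kulkarni (2026). It is weakly compact, so the infimum is attained. Hence $B=0$ exactly when $0\in U$, that is, when $\varepsilon^2\ge\alpha^2+\Delta^2$. If $\varepsilon>0$ and $\alpha<\Delta+\varepsilon$, then $U$ has interior points, so $B<\infty$.

**Theorem 4 (Exact exponent).** Assume (G), $k=o(\sqrt m)$ and $\alpha\le\Delta+\varepsilon$.

(i) All $k$-local filters that achieve asymptotic $(\alpha,\varepsilon)$ unlearning satisfy
$$\liminf\frac k{\sqrt m}\log\frac1\rho\ \ge\ B(\alpha,\varepsilon).$$

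(ii) If $B<\infty$, some $k$-local filters achieve it with $\frac k{\sqrt m}\log\frac1\rho\to B(\alpha,\varepsilon)$.

(iii) If $B>0$, then (i) holds for seeded filters with $B$ replaced by a positive constant that depends only on $P,g,\alpha,\varepsilon$.

**Remark (Closed form).** Suppose $0<\varepsilon<\Delta$ and $\alpha\le\Delta-\varepsilon$. Then
$$B=\mathbb E(c-g)_+,\qquad\text{where } c \text{ solves }\operatorname{Var}\big((g-c)_+\big)=\varepsilon^2. \tag{3}$$
For shifted Gaussians, $g\sim N(0,\Delta^2)$. For fair bits and for Laplace shifts, $g=\pm\Delta$ and $B=\Delta-\varepsilon$.

### 3.3 Feasible baselines in an infinitely divisible limit

Under (I), $\ell_\infty$ is infinitely divisible. Let $\sigma^2$ be its Gaussian variance and $\Pi$ its Lévy measure. Let $P_+$ be the infinitely divisible law with Gaussian variance $\sigma^2$ and Lévy measure $\Pi|_{(0,\infty)}$. Choose its drift so that $dQ_+=e^y\,dP_+(y)$ is a probability measure, and put $f_+=T(P_+,Q_+)$.

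**Theorem 5 (What bounded width can unlearn).** Assume (I).

(i) Seeded filters with bounded width and yield bounded away from zero satisfy $\limsup T(r,q)\le f_+$ on $(0,1]$.

(ii) For every $\eta>0$, there are $1$-local filters with yield bounded away from zero and $\lim T(r,q)\ge f_+-\eta$ on $(0,1]$.

**Remark (Intuition).** Negative jumps of $\ell$ are rare features that point to the unwanted domain, and a blocklist can thin them. Positive jumps are rare features that the unwanted domain lacks. The Gaussian part is evidence spread over many modes. At constant yield, no bounded width reduces either of these last two parts. So, up to arbitrarily small slack, a preservation baseline $f_c$ is attainable exactly when $f_c\le f_+$.

## 4 Algorithms and the cost of locality

### 4.1 The power filter

**Algorithm (Power filter).**

1. Start from a $1$-local filter $w=\exp(-\sum_i\phi_i(x_i))$, with $\phi_i\ge0$ and yield $e^{-\Lambda}<1$.
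2. For each $(i_1,\dots,i_k)\in[m]^k$, create a trigger that fires with probability $1-\exp\big(-k^{-1}\Lambda^{1-k}\prod_{j}\phi_{i_j}(x_{i_j})\big)$, where $0\cdot\infty=0$.
3. Keep the record if no trigger fires.

The result is the $k$-local filter
$$w^{[k]}=\exp\Big(-\frac\Lambda k\Big(\frac{\sum_i\phi_i(x_i)}{\Lambda}\Big)^k\Big).$$

**Proposition 6.** Suppose that $\Lambda/k\to\infty$ and that the survivors of $w$ are contiguous to $p$. Then $w^{[k]}$ has yield $(1+o(1))e^{-\Lambda/k}$, and its survivors are within $o(1)$ of those of $w$ in total variation.

### 4.2 The critical width

**Theorem 7.** Assume (G).

(i) Seeded $k$-local filters with $k\log(1/\rho)=o(\sqrt m)$ satisfy $\limsup T(r,q)\le G_\Delta$ on $(0,1]$.

(ii) Let $k/\sqrt m\to\infty$. Given any filters with yield bounded away from zero, there are seeded $k$-local filters whose yield, removal curve and preservation curve differ from theirs by $o(1)$, pointwise on $(0,1]$.

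**Remark (The gap).** Random removal leaves $r=p$ and has limiting curve $G_\Delta$. At constant yield, no list of triggers of width $o(\sqrt m)$ improves on it. An unrestricted filter, by contrast, makes $TV(r,q)$ as small as we wish at some constant yield. This gap is unconditional. It comes from locality, and it is not a lower bound on running time.

## 5 Conclusion and future directions

Composing unlearning guarantees can require deleting almost every unwanted record, even when the two domains overlap substantially. For contiguous product domains and independent coins, the root law gives the exact benefit of wider triggers. The Lévy–Khintchine representation identifies which differences between the domains can be removed cheaply.

Three questions remain open. For seeded filters we prove no root law, and in regime (G) we determine the order of the exponent but not its constant. We do not find the optimal yield when $k$ has order $\sqrt m$. Finally, our constructions use known distributions, and we do not study how to learn them from samples.

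## A Appendix: basics of the framework

Throughout, $L=\log(dr/dp)=\log(w/\rho)$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### A.1 Standard facts

**Blackwell ordering.** If $T(P,Q)\ge T(P',Q')$, then every $f$-divergence between $P$ and $Q$, in either direction, is at most the corresponding divergence between $P'$ and $Q'$ (Dong et al., 2022).

**Entropy inequality.** We have $\mathbb E_PY\le KL(P\|Q)+\log\mathbb E_Qe^Y$.

**Contiguity.** Measures $r\ll p$ are contiguous to $p$ exactly when $dr/dp$ is uniformly integrable under $p$. In that case $L$ is tight under $r$. If the contiguity is mutual, $L$ is also tight under $p$, in the sense that $\lim_K\limsup_m p(|L|>K)=0$ (van der Vaart, 1998, Chapter 6). For products, (C) implies (Oosterhoff and van Zwet, 1979)
$$\sum_iH^2(p_i,q_i)=O(1),\qquad \lim_{K\to\infty}\limsup_m\sum_iq_i(h_i>K)=0. \tag{4}$$

**Limits of trade-off functions.** For $\gamma\ge0$, put
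$$M_\gamma(P,Q)=\int\min(\gamma\,dP,dQ)=\min_{0\le\psi\le1}\{\gamma\,\mathbb E_P\psi+\mathbb E_Q(1-\psi)\}.$$
Convex duality gives $T(P,Q)(t)=\max_{0\le\gamma\le1/t}(M_\gamma-\gamma t)$ for $t\in(0,1]$. Since $M_\gamma$ is $1$-Lipschitz in $\gamma$, pointwise limits and limsup bounds pass from $M_\gamma$ to $T$ on $(0,1]$.

**Lemma 8 (Le Cam).** Let $a_m,b_m$ be probability densities with respect to $p$, and let $\Xi_m$ be a random vector. Suppose that under $p$ the triple $(\Xi_m,a_m,b_m)$ converges in law to $(\Xi,a,b)\sim\mathsf P$, with $\mathbb Ea=\mathbb Eb=1$. Then under $a_mp$ the triple converges in law to $a\mathsf P$, and $T(a_mp,b_mp)\to T(a\mathsf P,b\mathsf P)$ on $(0,1]$.

*Proof.* Convergence of the means makes $a_m$ and $b_m$ uniformly integrable. This gives the first claim, and also the convergence of $M_\gamma=\mathbb E_p\min(\gamma a_m,b_m)$. ∎

### A.2 Overwriting a few modes

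**Lemma 9.** Let $w$ be $k$-local and let $w(x)>0$. Select each mode independently with probability $\theta$, and form $x'$ by overwriting the selected modes in any way. Then
$$\mathbb E\big[(L(x')-L(x))_+\mid x\big]\le k\theta\,\big(\log(1/\rho)-L(x)\big).$$

*Proof.* Put $\phi_S=-\log w_S\ge0$, so that $L=\log(1/\rho)-\sum_S\phi_S$. The increase in $L$ is at most the sum of $\phi_S(x_S)$ over the sets $S$ that contain a selected mode. Each $S$ does so with probability at most $k\theta$. ∎

## B Appendix: the rewriting inequality

### B.1 Proof of Theorem 1

**Reduction to deterministic filters.** Fix the seed and all coins, and call them $\xi$. This gives a deterministic $k$-local filter of yield $\rho_\xi$, and $r$ is the mixture of the corresponding survivor laws with weights $\rho_\xi/\rho$. By concavity, $\mathbb E[\rho_\xi\log(1/\rho_\xi)]\le\rho\log(1/\rho)$. So (1) and (2) both pass to the mixture, and we may take $w=\mathbf 1_{\mathcal A}$.

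**The coupling.** Write $x^{i\to y}$ for $x$ with mode $i$ set to $y$. Draw $X^\circ\sim p$ and an independent starting point from $r$. For $i=1,\dots,m$, overwrite mode $i$ with $X_i^\circ$, unless this would leave $\mathcal A$. Let $X$ be the final point.

The swap $(x,y)\mapsto(x^{i\to y},x_i)$ preserves $p\otimes p_i$, and it preserves the event that both $x$ and $x^{i\to y}$ lie in $\mathcal A$. Hence each step preserves $r$, and $X\sim r$. Moreover, $X_i\ne X_i^\circ$ only if step $i$ was refused. This has probability $\mathbb E_rb_i$, where $b_i(x)=p_i\{y:x^{i\to y}\notin\mathcal A\}$.

**Proof of (1).** Fix an ordering $\pi$ of the modes. Call a value of mode $i$ *blocked* if, together with the earlier modes of $x$, it fires a trigger whose last mode is $i$. Let $b_i^\pi(x)$ be the $p_i$-mass of the blocked values.

No point of $\mathcal A$ uses a blocked value, and $(1-b)e^b\le1$. Integrating out the modes in reverse order therefore gives
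$$\mathbb E_p\Big[\mathbf 1_{\mathcal A}\exp\Big(\sum_ib_i^\pi\Big)\Big]\le1.$$
By Jensen's inequality, $\sum_i\mathbb E_rb_i^\pi\le\log(1/\rho)$.

If $x\in\mathcal A$ and $x^{i\to y}\notin\mathcal A$, then a trigger containing $i$ fires at $x^{i\to y}$. For uniform $\pi$, mode $i$ is last in this trigger with probability at least $1/k$. Thus $\mathbb E_\pi b_i^\pi\ge b_i/k$ on $\mathcal A$, and (1) follows.

**Proof of (2).** By the swap, the probability that step $i$ is refused and $X_i\in R_i$ equals
$$\rho^{-1}(p\otimes p_i)\{x\notin\mathcal A,\ x^{i\to y}\in\mathcal A,\ y\in R_i\}.$$
For a given $x\notin\mathcal A$, fix one trigger that fires. Only its modes, at most $k$ in number, can contribute. Summing over $i$ proves (2). ∎

### B.2 Proof of Corollary 2

Let $N=\#\{i:h_i(x_i)>1\}$. Then $\mathbb E_qN-\mathbb E_pN=\sum_iTV(p_i,q_i)$, and (1) gives $\mathbb E_rN-\mathbb E_pN\le k\log(1/\rho)$. Blackwell ordering gives $KL(r\|q)\le\varepsilon^2/2$. Under $q$, the count $N$ is sub-Gaussian with variance proxy $m/4$, so the entropy inequality gives $\mathbb E_qN-\mathbb E_rN\le\varepsilon\sqrt m/2$. Combining these three relations proves the claim. ∎

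### B.3 Weakly dependent modes

**Proposition 10.** Let $p$ be a positive law on a finite product space, with conditionals $p_i(\cdot\mid x_{-i})$. Suppose that $p_i(y\mid x_{-i})\le\lambda\,p_i(y\mid x'_{-i})$ for all $i,y,x,x'$. Suppose also that, for some $\kappa>0$,
$$\sum_{i\ne j}TV\big(p_i(\cdot\mid x_{-i}),p_i(\cdot\mid x'_{-i})\big)\le1-\kappa$$
whenever $x$ and $x'$ differ only in mode $j$. Then (1) holds with its right side multiplied by $\lambda/\kappa$.

*Proof.* Again take $w=\mathbf 1_{\mathcal A}$. Let $W$ be the Wasserstein distance for the Hamming metric. Consider the chain that resamples a uniformly chosen mode from its conditional law. By path coupling, it contracts $W$ by the factor $1-\kappa/m$. The same chain, with moves out of $\mathcal A$ refused, preserves $r$. Hence
$$W(r,p)\le(1-\kappa/m)W(r,p)+m^{-1}\sum_i\mathbb E_rb_i,$$
where $b_i$ is now computed under $p_i(\cdot\mid x_{-i})$.

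Compute $b_i^\pi$ under the law of mode $i$ given the earlier modes. That law is an average of full conditionals, so it is at least $\lambda^{-1}p_i(\cdot\mid x_{-i})$. The ordering argument then gives $\sum_i\mathbb E_rb_i\le\lambda k\log(1/\rho)$. ∎

## C Appendix: the root law

### C.1 Proof of Proposition 6

Both filters vanish where $w=0$. Elsewhere $\sum_i\phi_i=\Lambda-L$, so $e^{\Lambda/k}w^{[k]}=e^{L-R}$, where
$$R=\frac\Lambda k\Big[\Big(1-\frac L\Lambda\Big)^k-1+\frac{kL}\Lambda\Big].$$
Bernoulli's inequality and the binomial theorem give
$$0\le R\le\frac{kL^2}{2\Lambda}e^{k|L|/\Lambda}.$$
Since $L$ is tight under $r$ and $\Lambda/k\to\infty$, we have $R\to0$ in $r$-probability. Therefore $\mathbb E_p|e^{\Lambda/k}w^{[k]}-e^L|=\mathbb E_r(1-e^{-R})\to0$, which proves both claims. ∎

### C.2 Proof of Theorem 3

Multiplying a filter by a constant in $(0,1]$ changes neither its width nor its survivors. In (b) we may therefore assume $\log(1/\rho)\sim kC_m$, and Proposition 6 gives (a).

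Now assume (a). In the same way, we may take $C:=\log(1/\rho)\sim C_m$. Since $\mathbb E_p|e^L-e^\ell|\to0$ and $\ell$ is tight under $p$, we have $L-\ell\to0$ in $p$-probability.

Fix $\eta\in(0,1)$ and $K>2$. Put $\theta=\eta/(kC)$, and take $m$ large enough that $\theta\le1/2$. Expectations of functions of mode $i$ are under $p_i$ unless marked. Choose $\gamma_i$ so that
$$y_i=(h_i-\gamma_i)_+\quad\text{satisfies}\quad\mathbb Ey_i=\theta .$$
Then $\Gamma_i:=\gamma_i+\theta=\mathbb E\max(h_i,\gamma_i)\ge1$. Define the probability measure $\omega_i=y_ip_i/\theta$, and put $a_i=\mathbb E_{\omega_i}[1/h_i]$.

**Step 1: a contiguous perturbation.** Draw $x\sim p$. Form $x'$ by overwriting each mode $i$, independently with probability $\theta$, by a draw from $\omega_i$. The density of $x'$ with respect to $p$ is $\prod_ih_i'$, where $h_i'=1-\theta+y_i$.

Both $h_i'$ and $h_i-h_i'$ are nondecreasing functions of $h_i$, and the second is centered. For every $t$, Chebyshev's association inequality gives
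$$\mathbb E(h_i-t)_+-\mathbb E(h_i'-t)_+\ge\mathbb E\big[\mathbf 1\{h_i'>t\}(h_i-h_i')\big]\ge0 .$$
Replacing one factor at a time gives $\mathbb E_p(\prod_ih_i'-t)_+\le\mathbb E_p(e^\ell-t)_+$. So $\prod_ih_i'$ is uniformly integrable, and $L(x')-\ell(x')\to0$ in probability as well.

**Step 2: the constraint imposed by width $k$.** Let $D=\ell(x')-\ell(x)$. There is an event $\mathcal G$ of probability $1-o(1)$ on which $L-\ell$ is uniformly $o(1)$ at both $x$ and $x'$, and $L(x)\ge-\sqrt C$. By Lemma 9,
$$\mathbb E[D_+\mathbf 1_{\mathcal G}]\le k\theta(C+\sqrt C)+o(1)=\eta+o(1).$$
Fix $\lambda\in(0,1]$. Jensen's inequality, applied conditionally on $\mathcal G$, gives $\mathbb Ee^{-\lambda D}\ge e^{-\lambda\eta}-o(1)$.

On the other hand, $\mathbb Eh_i^\lambda\le1$ and $\mathbb E_{\omega_i}h_i^{-\lambda}\le a_i^\lambda$. By independence,
$$\mathbb Ee^{-\lambda D}=\prod_i\Big(1-\theta+\theta\,\mathbb E_{\omega_i}[h_i^{-\lambda}]\,\mathbb E[h_i^{\lambda}]\Big)\le\exp\Big(-\theta\sum_i(1-a_i^\lambda)\Big).$$
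Comparing the two bounds gives
$$\theta\sum_i(1-a_i^\lambda)\le\lambda\eta+o(1). \tag{5}$$
Next, apply the identity $\frac1z=\frac1\Gamma-\frac{z-\Gamma}{\Gamma^2}+\frac{(z-\Gamma)^2}{\Gamma^2z}$ with $z=y_i+\gamma_i$ and $\Gamma=\Gamma_i$. It gives
$$\theta a_i=\mathbb E\frac{y_i}{y_i+\gamma_i}=\frac\theta{\Gamma_i}-\frac{\gamma_i}{\Gamma_i^2}\,\mathbb E\frac{(y_i-\theta)^2}{y_i+\gamma_i}. \tag{6}$$
In particular, $a_i\le1/\Gamma_i\le1$.

**Step 3: a $1$-local filter and its yield.** Put
$$\tilde\gamma_i=\min(\gamma_i,K),\qquad \tilde\theta_i=\mathbb E(h_i-\tilde\gamma_i)_+,\qquad \tilde h_i=\min(h_i,\tilde\gamma_i)+\tilde\theta_i .$$
Then $\tilde h_i$ is a probability density bounded by $\tilde\Gamma_i:=\mathbb E\max(h_i,\tilde\gamma_i)$, and $1\le\tilde\Gamma_i\le\min(\Gamma_i,K+1)$. The filter $\prod_i\tilde h_i/\tilde\Gamma_i$ has survivors $\tilde r=\otimes_i\tilde h_ip_i$ and yield $\tilde\rho=\prod_i\tilde\Gamma_i^{-1}$.

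Using $\log z\le z^\lambda(1-z^{-\lambda})/\lambda$ and then (5), we obtain
$$\log\frac1{\tilde\rho}\le\frac{(K+1)^\lambda}{\lambda}\sum_i(1-a_i^\lambda)\le(K+1)^\lambda(1+o(1))\,kC.$$
The filter does not depend on $\lambda$. Letting $\lambda\downarrow0$ gives $\log(1/\tilde\rho)\le(1+o(1))kC$.

**Step 4: its accuracy.** Write $H_i^2=H^2(\tilde h_ip_i,q_i)$. We have
$$H_i^2\le\mathbb E\frac{(h_i-\tilde h_i)^2}{h_i+\tilde h_i}\le\mathbb E|h_i-\tilde h_i|\le2\tilde\theta_i .$$
There are three cases.

- If $\gamma_i>K$, then $H_i^2\le2q_i(h_i>K)$.
- If $2\le\gamma_i\le K$, then $a_i\le1/2$, so $H_i^2\le2\theta\le4\theta(1-a_i)$.
- If $\gamma_i<2$, then $h_i-\tilde h_i=y_i-\theta$. Also $\gamma_i\ge1/2$, so $\Gamma_i^2/\gamma_i\le4$. On $\{h_i\ge1/2\}$ we have $y_i+\gamma_i\le4h_i$, so by (6) this set contributes at most $16\theta(1-a_i)$. On $\{h_i<1/2\}$ we have $y_i=0$, so this set contributes at most $\theta\,p_i(h_i<1/2)$.

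By (4), $\sum_ip_i(h_i<1/2)=O(1)$, and $\theta\to0$. So (5) with $\lambda=1$ gives
$$\limsup TV(\tilde r,q)^2\le\limsup\sum_iH_i^2\le16\eta+2\limsup\sum_iq_i(h_i>K).$$
By (4), the right side vanishes as $\eta\downarrow0$ and $K\uparrow\infty$. A diagonal choice of $\eta$ and $K$ proves (b). ∎

## D Appendix: the exact Gaussian exponent

For $v\in L_0^2$, put $\tau(v)=\operatorname{ess\,sup}(-v)$ and
$$J(v)=\langle v,g\rangle-\varepsilon\|v-g\|+\tfrac12(\alpha^2-\Delta^2-\varepsilon^2).$$

### D.1 Duality

**Lemma 11.** If $\alpha\le\Delta+\varepsilon$ and $0<\beta<B$, then some bounded nonzero $v\in L_0^2$ satisfies $J(v)>\beta\,\tau(v)$.

*Proof.* The closed convex set $\{u\in L^2_0:u\le\beta\}$ is disjoint from the nonempty, weakly compact convex set $U$. Its elements are the functions $\beta(1-a)$, where $a$ is a square-integrable probability density. Its support function is therefore $\beta\tau(v)$. Strict separation gives a nonzero $v$ with $\beta\tau(v)<\min_{u\in U}\langle u,v\rangle$.

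The minimax theorem on the weakly compact ball $\|u-g\|\le\varepsilon$ gives
$$\min_{u\in U}\langle u,v\rangle=\sup_{\lambda>0}\Big\{\min_{\|u-g\|\le\varepsilon}\langle u,v-\lambda g\rangle+\tfrac\lambda2(\alpha^2+\Delta^2-\varepsilon^2)\Big\}=\sup_{\lambda>0}\lambda J(v/\lambda).$$
So, after rescaling, $J(v)>\beta\tau(v)$. In particular, $v$ is bounded below. Replace $v$ by $\min(v,n)-\mathbb E\min(v,n)$ with $n$ large. This does not increase $\tau$, and it changes $J$ arbitrarily little. ∎

### D.2 Proof of Theorem 4(i) and (iii)

Pass to a subsequence on which $k\log(1/\rho)/\sqrt m$ converges to its liminf $\beta$, which we may assume finite. Fix a bounded nonzero $v\in L_0^2$. By Lemma 11, it suffices to prove
$$J(v)\le\beta\tau(v)\ \text{ for local filters},\qquad J(v)\le2\beta\|v\|_\infty\ \text{ for seeded filters}.$$

**The limit experiment.** We have $G_\varepsilon(0+)=1$ and $G_\varepsilon>0$ on $(0,1)$. Preservation therefore makes $r$ mutually contiguous with $q$, and hence with $p$. On a further subsequence, $(L,Z_g,Z_v)$ converges under $p$ to a real vector $(\mathsf L,\mathsf Z_g,\mathsf Z_v)$ with law $\mathsf P$ and $\mathbb Ee^{\mathsf L}=1$.

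Let $p^v=((1+v/\sqrt m)P)^{\otimes m}$. By Lemma 8, the limit laws under $r$, $q$ and $p^v$ are
$$\mathsf R=e^{\mathsf L}\mathsf P,\qquad \mathsf Q=e^{\mathsf Z_g-\Delta^2/2}\mathsf P,\qquad \mathsf P^v=e^{\mathsf Z_v-\|v\|^2/2}\mathsf P .$$
The same lemma gives $T(\mathsf R,\mathsf P)\le G_\alpha$ and $T(\mathsf R,\mathsf Q)\ge G_\varepsilon$.

Put $\mathsf D=\log(d\mathsf R/d\mathsf Q)=\mathsf L-\mathsf Z_g+\Delta^2/2$. For all $\lambda>0$, Blackwell ordering gives
$$\mathbb E_{\mathsf P}\mathsf L\le-\frac{\alpha^2}2,\quad \mathbb E_{\mathsf R}\mathsf L\ge\frac{\alpha^2}2,\quad \mathbb E_{\mathsf R}\mathsf D\le\frac{\varepsilon^2}2,\quad \mathbb E_{\mathsf Q}e^{-\lambda\mathsf D}\le e^{\lambda(\lambda+1)\varepsilon^2/2}. \tag{7}$$
It also gives $\mathbb E_{\mathsf Q}e^{2\mathsf D}\le e^{\varepsilon^2}$. Thus $\mathsf D$ and the densities of $\mathsf P,\mathsf P^v,\mathsf R$ with respect to $\mathsf Q$ lie in $L^2(\mathsf Q)$, and all expectations below are finite.

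**Local filters.** We have $KL(\mathsf P^v\|\mathsf Q)=\|v-g\|^2/2$. Apply the entropy inequality to $-\lambda\mathsf D$ and optimize over $\lambda$. This gives $\mathbb E_{\mathsf P^v}\mathsf D\ge-\varepsilon^2/2-\varepsilon\|v-g\|$. Since $\mathbb E_{\mathsf P^v}\mathsf Z_g=\langle v,g\rangle$, the first inequality in (7) yields
$$\mathbb E_{\mathsf P^v}\mathsf L-\mathbb E_{\mathsf P}\mathsf L\ge J(v). \tag{8}$$

Put $\theta=\tau(v)/\sqrt m$. Draw $x\sim p$, and overwrite each mode with probability $\theta$ by a draw from $(1+v/\tau(v))P$. The result has law $p^v$. Let $\chi_K$ denote clipping to $[-K,K]$. For every $K'>0$, Lemma 9 gives
$$\mathbb E_{p^v}\chi_K(L)-\mathbb E_p\chi_K(L)\le k\theta\big(\log(1/\rho)+K'\big)+2K\,p(L<-K').$$
Let $m\to\infty$, using $k\theta\to0$. Then let $K'\to\infty$, and finally $K\to\infty$. The left side of (8) is at most $\beta\tau(v)$, which proves (i).

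**Seeded filters.** By (7), $\mathbb E_{\mathsf R}\mathsf Z_g\ge(\alpha^2+\Delta^2-\varepsilon^2)/2$. Under $\mathsf Q$, the variable $\mathsf Z_v-\mathsf Z_g$ has law $N(\langle v-g,g\rangle,\|v-g\|^2)$. Since $KL(\mathsf R\|\mathsf Q)\le\varepsilon^2/2$, the entropy inequality gives
$$\mathbb E_{\mathsf R}(\mathsf Z_v-\mathsf Z_g)\ge\langle v-g,g\rangle-\varepsilon\|v-g\|.$$
Adding the two bounds gives $\mathbb E_{\mathsf R}\mathsf Z_v\ge J(v)$. On the other hand, (1) gives
$$\mathbb E_r\chi_K(Z_v)-\mathbb E_p\chi_K(Z_v)\le2\|v\|_\infty\,k\log(1/\rho)/\sqrt m .$$
Taking limits, $\mathbb E_{\mathsf R}\mathsf Z_v\le2\beta\|v\|_\infty$, which proves (iii). ∎

### D.3 Proof of Theorem 4(ii)

Take $u\in U$ with $u\le B$, and put $s^2=\varepsilon^2-\|u-g\|^2$. The second constraint in $U$ says exactly that $\|u\|^2+s^2\ge\alpha^2$.

Choose a bounded $\zeta\in L_0^2$ with $\|\zeta\|=s$. Let $n=\lfloor\sqrt m/k\rfloor$ and $V=n^{-1/2}\sum_{i\le n}\zeta(x_i)$. Then
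$$w=\exp\big(Z_u-B\sqrt m+V-\sqrt n\,\|\zeta\|_\infty\big)$$
is a $1$-local filter.

Since $n\to\infty$ and $n=o(m)$, the vector $(Z_u,Z_g,V)$ has a Gaussian limit under $p$ whose last coordinate is independent of the others. The inequality $e^y\le1+y+y^2e^{y_+}/2$ bounds $\mathbb E_pe^{4Z_u}$ and $\mathbb E_pe^{4V}$ uniformly in $m$. So $e^{Z_u+V}$ is uniformly integrable. Hence $\log(1/\rho)=B\sqrt m+O(\sqrt n)$, and Lemma 8 gives
$$T(r,p)\to G_{\sqrt{\|u\|^2+s^2}}\le G_\alpha,\qquad T(r,q)\to G_{\sqrt{\|u-g\|^2+s^2}}=G_\varepsilon .$$
If $B=0$, this filter suffices, because $\sqrt n=o(\sqrt m/k)$. If $B>0$, apply Proposition 6. ∎

### D.4 Proof of (3)

When $\alpha\le\Delta-\varepsilon$, the first constraint in $U$ implies the second. The variance in (3) varies continuously from $\Delta^2$ to $0$, so $c$ exists. Put $d=\mathbb E(g-c)_+>0$, $v=(g-c)_+-d$ and $u=g-v$. Then $u\in U$ and $u\le c+d=\mathbb E(c-g)_+$, with equality on $\{g>c\}$. For every $u'\in U$,
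$$d\operatorname{ess\,sup}u'\ge\langle u',v\rangle\ge\langle g,v\rangle-\varepsilon^2=\langle u,v\rangle=(c+d)\,d .$$
Thus $B=c+d$. ∎

## E Appendix: filters of constant yield

### E.1 Proof of Theorem 5

Fix $\delta>0$ with $\Pi(\{-\delta\})=0$. Split $\ell=A+N$, where $N=\sum_i\ell_i\mathbf 1\{\ell_i<-\delta\}$.

Row sums of a null array converge exactly when their summed laws away from zero, their truncated means and their truncated covariances converge. These limits determine the characteristics of the limit law (Kallenberg, 2002, Chapter 15). Apply this criterion to $\ell$, and then to the pair $(A,N)$, with a truncation level below $\delta$. Under $p$, the pair converges to independent variables $(\mathsf A,\mathsf N)$. Here $\mathsf N\le0$ is compound Poisson, and $\mathsf A$ has Gaussian variance $\sigma^2$ and Lévy measure $\Pi|_{[-\delta,\infty)}$.

Put $c=\log\mathbb Ee^{\mathsf N}$ and $Y=A+c$. Let $P_\delta$ be the limit law of $Y$ under $p$. By independence, $dQ_\delta=e^y\,dP_\delta$ is a probability measure. By Lemma 8, it is the limit law of $Y$ under $q$.

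The law $P_\delta$ is the convolution of $P_+$ with a law that has mean $-\int_{-\delta}^0(e^y-1-y)\,d\Pi$ and variance $\int_{-\delta}^0y^2\,d\Pi$. Both vanish as $\delta\downarrow0$. Hence $P_\delta\Rightarrow P_+$, $Q_\delta\Rightarrow Q_+$, and $T(P_\delta,Q_\delta)\to f_+$ on $(0,1]$. These curves are monotone and continuous, and all equal $1$ at zero, so the convergence is uniform.

**Proof of (ii).** The filter $w=e^N$ is $1$-local, and its yield tends to $e^c>0$. Moreover,
$$M_\gamma(r,q)\to\mathbb E\big[e^{\mathsf N-c}\min(\gamma,e^{\mathsf A+c})\big]=M_\gamma(P_\delta,Q_\delta).$$
It remains to take $\delta$ small.

**Proof of (i).** Use the coupling of Theorem 1 with $R_i=\{\ell_i>\delta\}$. Each summand of $A$ is at least $-\delta$, and it is at most $\delta$ outside $R_i$. So for every nondecreasing Lipschitz $\psi:\mathbb R\to[0,1]$,
$$\mathbb E_r\psi(Y)\le\mathbb E_p\psi(Y)+2\delta\operatorname{Lip}(\psi)\,k\log\frac1\rho+\frac k\rho\max_ip_i(R_i).$$
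The last term tends to zero. Use $\psi(Y)$ as a test, let $m\to\infty$, and then let $\delta\downarrow0$. This gives
$$\limsup M_\gamma(r,q)\le\gamma\,\mathbb E_{P_+}\psi+\mathbb E_{Q_+}(1-\psi).$$
As $\psi\uparrow\mathbf 1\{y>\log\gamma\}$, the right side tends to $M_\gamma(P_+,Q_+)$. ∎

### E.2 Proof of Theorem 7

**Proof of (i).** Let $v\in L_0^2$ be bounded, with $\langle v,g\rangle>0$. By (1), $Z_v$ converges to $N(0,\|v\|^2)$ under $r$. Under $q$ it converges to $N(\langle v,g\rangle,\|v\|^2)$. Thresholding $Z_v$ gives $\limsup T(r,q)\le G_{\langle v,g\rangle/\|v\|}$. Now let $v\to g$.

**Proof of (ii).** We first build filters for step functions of two linear statistics.

Let $v\in L_0^2$ be nonzero with $|v|\le M$. Put $Z_v'=m^{-1/2}\sum_i(-1)^iv(x_i)$, and let $Z$ be one of $\pm Z_v,\pm Z_v'$. Then $M\sqrt m+Z$ is a sum of nonnegative one-mode terms. So for fixed $z$ and large $m$,
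$$\exp\Big(-\Big(\frac{M\sqrt m+Z}{M\sqrt m+z}\Big)^j\Big)$$
is a $j$-local filter. If $j/\sqrt m\to\infty$, it differs from $\mathbf 1\{Z\le z\}$ by $o(1)$ in $p$-probability.

A product of four such filters and a constant $c\in[0,1]$ is again $j$-local. It approximates $c\,\mathbf 1_R(Z_v,Z_v')$ for any given bounded rectangle $R$. Given $n$ disjoint rectangles, run the $n$ corresponding filters with $j=\lfloor k/n\rfloor$, and keep the record if at least one of them keeps it. Once the coins are fixed, each deletion is witnessed by $n$ triggers, which together read at most $k$ modes. This is therefore a seeded $k$-local filter. It approximates the corresponding step function of $(Z_v,Z_v')$.

Now let $w$ be arbitrary. Every subsequence has a further subsequence on which $(w,Z_g)$ converges in law under $p$. The limit can be written as $(\Psi(\mathsf Z_g,\mathsf Z_g'),\mathsf Z_g)$, where $\mathsf Z_g'$ is an independent copy of $\mathsf Z_g$ and $\Psi$ is measurable with values in $[0,1]$. The pair $(\mathsf Z_g,\mathsf Z_g')$ is also the limit of $(Z_g,Z_g')$.

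Approximate $\Psi$ in Gaussian $L^1$ by a step function on finitely many rectangles. Then approximate $g$ in $L^2$ by a bounded $v$. The construction above gives seeded $k$-local filters $w'$ for which the limit law of $(w',Z_g)$ is arbitrarily close to that of $(w,Z_g)$.

Consequently, along the full sequence, the infimum over seeded $k$-local $w'$ of the bounded-Lipschitz distance between the laws of $(w',Z_g)$ and $(w,Z_g)$ tends to zero. Choose near-minimizers $w'$. The two pairs then have the same subsequential limits. Since the limiting yield is positive, Lemma 8 shows that the two filters have the same limiting yield, removal curve and preservation curve along every such subsequence. ∎
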